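\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,times}
\usepackage[margin=1in]{geometry}
\usepackage[authoryear,round]{natbib}
\newtheorem{defn}{Definition}
\newtheorem{lema}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{remk}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\done}{\hfill$\blacksquare$}

\begin{document}

\begin{center}
{\LARGE Sharp Dimension-Free Generalization Bounds for\\[2mm] Multilinear Principal Component Analysis}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent{\bf Keywords:} Multilinear principal component analysis, Tucker decomposition, generalization bound, minimax rate, exterior algebra, matrix concentration, online learning.

\begin{center}{\bf Abstract}\end{center}
Multilinear principal component analysis compresses tensors of order $q$ by projecting the $j$-th mode, of dimension $m_j$, onto a subspace of dimension $k_j$. Its known distribution-free generalization bounds depend either on the number of parameters, about $\sum_jm_jk_j$, or on the size $\prod_jk_j$ of the core tensor. The first quantity grows with the dimension of the data and the second is exponential in the order. We show that the sample complexity is governed by the \emph{sum} $K$ of the ranks, where ranks equal to one are counted only once. For $n$ observations in the unit ball and optimal reconstruction error at most $L$, the minimax excess error is of order $\min\{1,\sqrt{LK/n}+K/n\}$ whenever $m_j\geq2k_j$ for all $j$. The constants are universal, there are no logarithmic factors, and empirical risk minimization attains the rate. The proof represents the loss class by matrices on an exterior algebra, where it behaves like a finite class with $4^K$ members. We also determine the minimax regret of the online problem and, for modes of equal dimension and rank, the minimax rate in the remaining range $m/2<k<m$.

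\section{Introduction}
Multilinear principal component analysis (MPCA) compresses tensor-valued data, such as images and videos, by reducing every mode separately \citep{lu}. It is the learning problem behind the Tucker decomposition and the higher-order singular value decomposition \citep{tucker,lathauwer}. Let $\cH_1,\ldots,\cH_q$ be real separable Hilbert spaces of dimensions $m_1,\ldots,m_q\leq\infty$, and fix finite \emph{ranks} $1\leq k_j\leq m_j$. Given isometries $T_j:\mathbb{R}^{k_j}\to\cH_j$, an arbitrary tensor $x\in\cH=\cH_1\otimes\cdots\otimes\cH_q$ is represented by the core
\[\hat y=\arg\min_{y\in\mathbb{R}^{k_1\times\cdots\times k_q}}\|x-(T_1\otimes\cdots\otimes T_q)y\|^2 .\]
The minimum value depends only on the orthogonal projections $P_j=T_jT_j^\top$. We therefore work with the class
\[\cP=\{P_1\otimes\cdots\otimes P_q:\ P_j\text{ is an orthogonal projection of rank }k_j\text{ on }\cH_j\}\]
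and the \emph{reconstruction error}
\[f_P(x)=\|x-Px\|^2=\|x\|^2-\langle x,Px\rangle .\]

Let $x,x_1,\ldots,x_n$ be independent with an unknown distribution $\mu$. The expected, empirical and optimal errors are
\[R(P)=\E f_P(x),\qquad R_n(P)=\frac1n\sum_{i=1}^nf_P(x_i),\qquad R^*=\inf_{P\in\cP}R(P).\]
A \emph{learner} is a possibly randomized rule that maps the sample to some $\hat P\in\cP$. Empirical risk minimization (ERM) chooses a minimizer of $R_n$. We study the \emph{generalization error} $\sup_{P\in\cP}|R(P)-R_n(P)|$ and, for $0\leq L\leq1$, the \emph{minimax excess error}
\[\mathcal{E}_n(L)=\inf_{\hat P}\ \sup_{\mu:\,R^*\leq L}\ \big(\E R(\hat P)-R^*\big),\]
where $\mu$ ranges over distributions on the unit ball of $\cH$.

\subsection{Related work}
The excess error of ERM is at most twice the generalization error, so we discuss both quantities at once.
\begin{itemize}
\item \emph{Parameter counting.} \citet{gribonval} bound the generalization error of many matrix factorizations by covering the parameter set. Their results include tensor products of Stiefel matrices, which is our setting. They note that their covering numbers depend on the signal dimension and may be suboptimal when it is large. \citet{khavari} give parameter-counting bounds for supervised tensor network models.
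\item \emph{Dimension-free bounds.} Ordinary PCA of rank $k$ has generalization error $\mathcal{O}(\sqrt{k/n})$ in any Hilbert space \citep{shawe,blanchard}, and \citet{maurer} give dimension-free bounds for general coding schemes. Applied to MPCA, these results depend on the code dimension $\prod_jk_j$.
\item \emph{Asymptotic and model-based analyses.} \citet{hung} study the asymptotics of MPCA of order two, and \citet{zhang} obtain optimal rates for a low-rank tensor in Gaussian noise. These results do not give finite-sample guarantees for arbitrary $\mu$.
\item \emph{Online PCA.} For $q=1$, optimal regret bounds follow from the work of \citet{warmuth} and \citet{nie}.
\end{itemize}
To our knowledge, the distribution-free minimax rate of MPCA was unknown even for $q=2$, and no dimension-free bound polynomial in $q$ was available.

We determine this rate in terms of
\[K=\sum_{j:\,k_j\geq2}k_j+\mathbf{1}\{k_j=1\text{ for some }j\}\ \leq\ k_1+\cdots+k_q .\]
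Our main tool is a representation of the loss class by matrices. It can be viewed as a noncommutative form of the PAC-Bayesian treatment of multilinear forms \citep{giulini,zhivotovskiy,adenali}. The matrices are the standard one-body operators and quasi-free states of fermionic systems \citep{bratteli}. For concentration we use the matrix Laplace transform method \citep{tropp} with a variant of the influence function of \citet{catoni}, a combination due to \citet{minsker}. Quantum information arguments were used earlier to bound sample complexity by \citet{aaronson}.

Section \ref{motivation} describes the existing bounds and the idea of our proof. Section \ref{main} states the main results, and Section \ref{applications} applies them. Section \ref{proofs} contains the proofs, and Section \ref{conclusion} concludes.

\section{Motivation}\label{motivation}
Suppose that $\|x\|\leq1$. Up to logarithmic factors, the bound of \citet{gribonval} is of order
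\begin{equation}\label{oldone}
\sqrt{h/n},\qquad h=\sum_{j=1}^q\Big(m_jk_j-\frac{k_j(k_j+1)}2\Big).
\end{equation}
Treating $P$ as an unstructured projection, and applying the Cauchy--Schwarz inequality in the Hilbert--Schmidt norm, gives the PCA bound
\begin{equation}\label{oldtwo}
\E\sup_{P\in\cP}|R(P)-R_n(P)|\leq\frac{1+\sqrt{k_1\cdots k_q}}{\sqrt n}.
\end{equation}

\begin{remk}
A cover in the supremum norm cannot remove the dimensions from (\ref{oldone}), because $\sup_{\|x\|\leq1}|f_P(x)-f_{P'}(x)|$ is the operator norm of $P-P'$. Nor can one apply the PCA bound to one mode at a time, since the projections in the other modes depend on the sample.
\end{remk}

A special case shows why the sum of the ranks should appear. Suppose that every $P_j$ is diagonal in a fixed finite basis. Replace each zero on its diagonal by an independent random sign, and call the result $\tilde P_j$. This is the random parity device of \citet{razborov}. The operator $\bigotimes_j\tilde P_j$ has mean $P$ and norm one, however large $q$ is. Moreover, the joint law of all the diagonal entries is uniform on a fraction $2^{-\sum_jk_j}$ of all sign patterns. A change of measure to uniform signs therefore costs $\sum_jk_j\ln2$, whatever the dimensions are.

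General projections have no common eigenbasis, so this argument does not apply to them. However, the subsets of \emph{any} orthonormal basis of $\mathbb{R}^m$ index an orthonormal basis of one fixed space, the exterior algebra $\Lambda(\mathbb{R}^m)$. We can thus run the argument in all bases at once, provided that probability vectors are replaced by density matrices.

\section{Main results}\label{main}
A \emph{density matrix} is a symmetric positive semidefinite matrix of trace one. For density matrices $\omega$ and $\omega_0$, with $\omega_0$ positive definite, the relative entropy is $\KL(\omega\|\omega_0)=\tr(\omega\ln\omega-\omega\ln\omega_0)$.

\begin{defn}
A \emph{matrix cover} of $\cP'\subseteq\cP$ with \emph{entropy} $\kappa$ consists of a finite-dimensional Euclidean space $\mathcal{W}$, a continuous quadratic map $Y$ from $\cH$ to the symmetric matrices on $\mathcal{W}$, a positive definite density matrix $\omega_0$, and density matrices $(\omega_P)_{P\in\cP'}$ such that, for all $P\in\cP'$ and $x\in\cH$,
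\begin{align}
\tr(\omega_PY(x))&=f_P(x),\label{mean}\\
\tr(\omega_PY(x)^2)&\leq2\|x\|^2f_P(x),\label{second}\\
\KL(\omega_P\|\omega_0)&\leq\kappa.\label{entropy}
\end{align}
\end{defn}

A class with $N$ members has a cover by diagonal matrices with entropy $\ln N$. The following lemma is the basis of all our upper bounds.

\begin{lema}\label{cover}
Let $E_j\subseteq\cH_j$ be finite-dimensional subspaces, and let $\cP'$ consist of those $P\in\cP$ for which each $P_j$ has its range in $E_j$. Then $\cP'$ has a matrix cover with entropy $K\ln4$. If $k_j<m_j<\infty$ for all $j$, then $\cP$ also has a matrix cover with entropy $\sum_j(m_j-k_j)\ln\frac{em_j}{m_j-k_j}$.
\end{lema}

Write $V(P)=\E[\|x\|^2f_P(x)]$ and $V_n(P)=\frac1n\sum_i\|x_i\|^2f_P(x_i)$.

\begin{thm}[main result one]\label{one}
Assume that $\E\|x\|^4<\infty$. For every $\lambda\in\mathbb{R}$,
\begin{equation}\label{master}
\E\sup_{P\in\cP}\exp\Big(n\lambda\big(R_n(P)-R(P)\big)-n\lambda^2\big(V_n(P)+V(P)\big)\Big)\leq4^K .
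\end{equation}
Consequently,
\[\E\sup_{P\in\cP}|R(P)-R_n(P)|\leq5\sqrt{\frac{K\,\E\|x\|^4}{n}} .\]
\end{thm}

For data in the unit ball we have $V\leq R$ and $V_n\leq R_n$. This gives faster rates when the data can be compressed well.

\begin{thm}[main result two]\label{two}
Assume that $\|x\|\leq1$ almost surely. Let $\delta\in(0,1)$ and $\Delta=K\ln4+\ln(2/\delta)$.
\begin{enumerate}
\item[(i)] With probability at least $1-\delta$, we have $\sup_{P\in\cP}|R(P)-R_n(P)|\leq\sqrt{8\Delta/n}$.
\item[(ii)] With probability at least $1-\delta$, every minimizer $\hat P$ of $R_n$ satisfies
\[R(\hat P)-R^*\leq11\sqrt{\frac{R^*\Delta}{n}}+\frac{15\Delta}{n}.\]
\item[(iii)] Every learner satisfies $\E R(\hat P)\leq r+4\sqrt{rK/n}+6K/n$, where $r=\E R_n(\hat P)$. For ERM, $r\leq R^*$.
\end{enumerate}
\end{thm}

\begin{remk}
Parts (i) and (iii) do not require a global minimizer. They also apply to the output of alternating least squares or of a truncated higher-order singular value decomposition.
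\end{remk}

No learner achieves a better order in the worst case.

\begin{thm}[main result three]\label{three}
Assume that $m_j\geq2k_j$ for all $j$. For all $q,n\geq1$ and $L\in[0,1]$,
\[\frac1{4000}\min\Big\{1,\sqrt{\frac{LK}n}+\frac Kn\Big\}\ \leq\ \mathcal{E}_n(L)\ \leq\ 6\min\Big\{1,\sqrt{\frac{LK}n}+\frac Kn\Big\}.\]
\end{thm}

\begin{remk}
Taking $L=1$ shows that the worst-case expected generalization error is of order $\min\{1,\sqrt{K/n}\}$. For small $\epsilon$, the number of observations needed for excess error $\epsilon$ is of order $K(L+\epsilon)/\epsilon^2$. It has the same order for $m_j=2k_j$ as for $m_j=\infty$.
\end{remk}

\section{Applications}\label{applications}

\subsection{Matrices, higher-order tensors and kernel features}
The case $q=2$ is the generalized low-rank approximation of matrices \citep{ye}. For $k_1=k_2=k$ and $m_j\geq2k$, both (\ref{oldone}) and (\ref{oldtwo}) need at least order $k^2/\epsilon^2$ observations to guarantee error $\epsilon$. Theorem \ref{three} shows that the right order is $k/\epsilon^2$.

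For $q$ modes of dimension $m$ and rank $k$, with $2\leq k\leq m/2$, the better of the two earlier complexity terms is of order $\min\{qmk,k^q\}$, whereas $K=qk$. For example, compressing $256\times256\times256$ volumes to $16\times16\times16$ cores gives $h=11880$, $\prod_jk_j=4096$ and $K=48$.

The upper bounds allow $m_j=\infty$, so they cover the features $\phi_1(z_1)\otimes\cdots\otimes\phi_q(z_q)$ of a product kernel, with arbitrary dependence among the $z_j$. They also pass to subclasses of $\cP$. For instance, a mode may itself be a group of modes whose subspace is required to have a tensor-train form.

\subsection{Choosing the ranks from the data}
The numbers $2^{-(k_1+\cdots+k_q)}$ sum to at most one over all rank vectors. Apply Theorem \ref{two}(i) to each rank vector, with $\delta$ multiplied by this number. Then, with probability at least $1-\delta$,
\[|R(P)-R_n(P)|\leq\sqrt{\frac{8\big((k_1+\cdots+k_q)\ln8+\ln(2/\delta)\big)}{n}}\]
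for all ranks and all $P$ with those ranks simultaneously.

\subsection{Ranks close to the dimension}
When only a few directions are discarded in each mode, the dimension does affect the rate.

\begin{thm}\label{four}
Let $m_j=m$ and $k_j=k$ for all $j$, where $m/2<k<m$. Put $c=m-k$, $K'=qc\ln(em/c)$ and $\beta=\min\{1,qc/m\}$. For all $n\geq1$ and $L\in[0,1]$, $\mathcal{E}_n(L)$ lies between $1/4000$ and $6$ times
\[\min\Big\{\beta,\ \sqrt{\frac{\min\{L,\beta\}K'}{n}}+\frac{K'}n\Big\}.\]
\end{thm}

For equal modes, Theorems \ref{three} and \ref{four} together determine the rate for all $q$, $k<m$, $n$ and $L$.

\subsection{Online multilinear PCA}
In round $t$, a strategy draws $P^{(t)}\in\cP$ on the basis of $x_1,\ldots,x_{t-1}$, then sees $x_t$ and pays $f_{P^{(t)}}(x_t)$. The sequence is arbitrary and lies in the unit ball. The \emph{regret} is $\E\sum_tf_{P^{(t)}}(x_t)-\min_{P\in\cP}\sum_tf_P(x_t)$.

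\begin{thm}\label{five}
Let all $m_j$ be finite. For every $B\geq0$, some strategy has regret at most $4\sqrt{BK}+6K$ on every sequence with $\min_P\sum_tf_P(x_t)\leq B$. If $m_j\geq2k_j$ for all $j$, every strategy has regret at least $\min\{n,\sqrt{nK}\}/4000$ on some sequence of length $n$.
\end{thm}

\begin{remk}
Taking $B=n$ shows that the minimax regret is of order $\min\{n,\sqrt{nK}\}$ when $m_j\geq2k_j$. For $q=1$, Theorem \ref{five} recovers known rates \citep{warmuth,nie}. Our strategy works with exponentially large matrices and is not computationally efficient.
\end{remk}

\section{Proofs}\label{proofs}

\subsection{Matrix inequalities}
We use three standard facts about real symmetric matrices.

First, the map $M\mapsto\tr\exp(G+\ln M)$ is concave on positive definite matrices for every fixed $G$ \citep{lieb}. As observed by \citet{tropp}, Jensen's inequality then gives, for a random $Z$ with integrable $e^Z$,
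\begin{equation}\label{liebineq}
\E\tr\exp(G+Z)\leq\tr\exp(G+\ln\E e^Z).
\end{equation}
Second, the Golden--Thompson inequality states that $\tr e^{G+Z}\leq\tr(e^Ge^Z)$. Third, relative entropy is nonnegative. Applying this to $\omega$ and the density matrix proportional to $\exp(\ln\omega_0+G)$ gives
\begin{equation}\label{gibbs}
\tr(\omega G)\leq\KL(\omega\|\omega_0)+\ln\tr\exp(\ln\omega_0+G).
\end{equation}

Let $\psi(s)=\ln(1+s+s^2/2)$ for $s\in\mathbb{R}$. Since $\psi(s)+\psi(-s)=\ln(1+s^4/4)\geq0$ and $\psi(-s)\leq-s+s^2/2$, we have $\psi(s)\geq s-s^2/2$. Hence every symmetric $G$ satisfies
\begin{equation}\label{psi}
e^{\psi(G)}=I+G+G^2/2,\qquad\psi(G)\succeq G-G^2/2 .
\end{equation}

\subsection{Proof of Lemma \ref{cover}}
\emph{Proof.} For the first assertion, merge all modes of rank one into a single mode of rank one. This can only enlarge the class, and afterwards $K=\sum_jk_j$. For the second assertion we do not merge, and we take $E_j=\cH_j$.

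\medskip\noindent\emph{Step 1: the exterior algebra of one mode.}
Let $E$ be a Euclidean space of dimension $m$, and let $\Lambda(E)$ be its exterior algebra with the usual inner product. For any orthonormal basis $e_1,\ldots,e_m$ of $E$, the vectors $e_S=e_{a_1}\wedge\cdots\wedge e_{a_r}$, where $S=\{a_1<\cdots<a_r\}\subseteq\{1,\ldots,m\}$, form an orthonormal basis of $\Lambda(E)$.

For $u\in E$, let $\varepsilon(u)$ be the operator $\xi\mapsto u\wedge\xi$. Thus $\varepsilon(e_a)e_S=\pm e_{S\cup\{a\}}$ if $a\notin S$, and $\varepsilon(e_a)e_S=0$ otherwise. Define a linear map $\Gamma$ from operators on $E$ to operators on $\Lambda(E)$ by
\[\Gamma(uv^\top)=\varepsilon(u)\varepsilon(v)^\top .\]
This definition involves no basis, and $\Gamma(A^\top)=\Gamma(A)^\top$.

Let $P$ be an orthogonal projection of rank $k\geq0$ on $E$, and let $Q=I-P$. Let $\tau_P$ be the orthogonal projection onto $\Lambda(QE)\subseteq\Lambda(E)$, divided by its rank $2^{m-k}$. We claim that, for all operators $A,A'$ on $E$,
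\begin{align}
\tr\big(\tau_P\Gamma(A)\big)&=\tfrac12\tr(QA),\label{wickone}\\
\tr\big(\tau_P\Gamma(A)\Gamma(A')\big)&=\tfrac14\tr(QA)\tr(QA')+\tfrac12\tr\big(QA(I-\tfrac12Q)A'\big).\label{wicktwo}
\end{align}
These are cases of Wick's formula, and we verify them directly.

Choose a basis that diagonalizes $Q$. Then $\tr(\tau_PM)=\E\langle e_S,Me_S\rangle$, where the random set $S$ contains each index $a$ independently with probability $\nu_a=Q_{aa}/2$. Up to a sign, $\Gamma_{ab}=\Gamma(e_ae_b^\top)$ removes $b$ from $S$ and then inserts $a$, giving zero if either operation is impossible. Hence $\langle e_S,\Gamma_{ab}e_S\rangle=\delta_{ab}\mathbf{1}\{a\in S\}$, which proves (\ref{wickone}). Similarly,
\[\langle e_S,\Gamma_{ab}\Gamma_{a'b'}e_S\rangle=
\begin{cases}
\mathbf{1}\{a\in S,\ a'\in S\}&\text{if }a=b\text{ and }a'=b',\\
\|\Gamma_{ba}e_S\|^2=\mathbf{1}\{a\in S,\ b\notin S\}&\text{if }a=b'\neq b=a',\\
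0&\text{otherwise,}
\end{cases}\]
because the inserted indices must match the removed ones. The expectation equals
\[\delta_{ab}\delta_{a'b'}\nu_a\nu_{a'}+\delta_{ab'}\delta_{ba'}\nu_a(1-\nu_b),\]
also when all four indices coincide. Multiplying by $A_{ab}A'_{a'b'}$ and summing proves (\ref{wicktwo}).

\medskip\noindent\emph{Step 2: two copies.}
On $\Lambda(E)\otimes\Lambda(E)$ define
\[\Phi(A)=\tr(A)I-\Gamma(A)\otimes I-I\otimes\Gamma(A),\qquad\omega_P=\tau_P\otimes\tau_P .\]
The map $\Phi$ does not depend on $P$. By (\ref{wickone}) and (\ref{wicktwo}),
\begin{align*}
\tr\big(\omega_P\Phi(A)\big)&=\tr(PA),\\
\tr\big(\omega_P\Phi(A)\Phi(A')\big)&=\tr(PA)\tr(PA')+\tr\big(QA(I-\tfrac12Q)A'\big).
\end{align*}
Let $F$ be the swap $u\otimes v\mapsto v\otimes u$ on $E\otimes E$. Since $\tr(F(A\otimes A'))=\tr(AA')$, the last expression equals $\tr(M_P(A\otimes A'))$, where
\[M_P=P\otimes P+F\big(Q\otimes(I-\tfrac12Q)\big).\]
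The first summand is the orthogonal projection onto $PE\otimes PE$. The second has norm at most one, vanishes on $PE\otimes PE$, and has its range in $E\otimes QE$, which is orthogonal to $PE\otimes PE$. Therefore
\begin{equation}\label{contraction}
\|M_P\|\leq1 .
\end{equation}
This inequality is what prevents any loss in the order $q$.

\medskip\noindent\emph{Step 3: the tensor product.}
Apply Step 2 to every $E_j$. For $P=\bigotimes_jP_j$, put
\[\mathcal{W}=\bigotimes_j\big(\Lambda(E_j)\otimes\Lambda(E_j)\big),\quad\Phi=\bigotimes_j\Phi_j,\quad\omega_P=\bigotimes_j\omega_{P_j},\quad M_P=\bigotimes_jM_{P_j}.\]
After reordering the factors, $M_P$ acts on $(\bigotimes_jE_j)\otimes(\bigotimes_jE_j)$, and $\|M_P\|\leq1$ by (\ref{contraction}). The identities
\[\Phi(A^\top)=\Phi(A)^\top,\quad\tr\big(\omega_P\Phi(A)\big)=\tr(PA),\quad\tr\big(\omega_P\Phi(A)\Phi(A')\big)=\tr\big(M_P(A\otimes A')\big)\]
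hold when $A$ and $A'$ are tensor products of operators on the $E_j$. By linearity in each argument, they hold for all operators on $\bigotimes_jE_j$.

For $x\in\cH$, let $\bar x$ be its orthogonal projection onto $\bigotimes_jE_j$, and define
\[Y(x)=\|x\|^2I-\Phi(\bar x\bar x^\top).\]
For $P\in\cP'$ we have $\langle\bar x,P\bar x\rangle=\langle x,Px\rangle$, which gives (\ref{mean}). Moreover,
\begin{align*}
\tr(\omega_PY(x)^2)&=\|x\|^4-2\|x\|^2\langle x,Px\rangle+\langle\bar x\otimes\bar x,M_P(\bar x\otimes\bar x)\rangle\\
&\leq2\|x\|^4-2\|x\|^2\langle x,Px\rangle,
\end{align*}
which is (\ref{second}).

\medskip\noindent\emph{Step 4: the entropy.}
Return to one mode. For $z>0$, let $\tau^{(z)}$ multiply the elements of degree $r$ in $\Lambda(E)$ by $z^r(1+z)^{-m}$. This is a positive definite density matrix, and it is diagonal in every basis $(e_S)$. With $c=m-k$, the set $S$ of Step 1 is uniform over $2^c$ possibilities and has mean size $c/2$. Hence
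\[\KL\big(\omega_P\,\big\|\,\tau^{(z)}\otimes\tau^{(z)}\big)=-2c\ln2+c\ln(1/z)+2m\ln(1+z).\]
For $z=1$ this equals $k\ln4$. For $c>0$ and $z=c/m$ it is at most $c\ln(m/c)+(2-2\ln2)c\leq c\ln(em/c)$. Let $\omega_0$ be the tensor product of the matrices $\tau^{(z)}\otimes\tau^{(z)}$ over the modes. Relative entropy is additive over tensor products, so the two choices of $z$ prove the two assertions. \done

\subsection{Proof of Theorem \ref{one}}
\emph{Proof.} Let $\cP'$ have a matrix cover with entropy $\kappa$. Put
\[Z_i=\psi(\lambda Y(x_i)),\qquad C=\lambda\E Y(x)+\frac{\lambda^2}2\E[Y(x)^2],\qquad G=\sum_{i=1}^nZ_i-n\ln(I+C).\]
The expectations exist because $\E\|x\|^4<\infty$, and $\E e^{Z_i}=I+C$ by (\ref{psi}). Applying (\ref{liebineq}) to $Z_n,\ldots,Z_1$ in turn, conditionally on the earlier points, gives
\[\E\tr\exp(\ln\omega_0+G)\leq\tr\omega_0=1 .\]
By (\ref{gibbs}) and (\ref{entropy}), it follows that $\E\sup_{P\in\cP'}\exp(\tr(\omega_PG))\leq e^\kappa$. On the other hand, (\ref{psi}), the inequality $\ln(I+C)\preceq C$, (\ref{mean}) and (\ref{second}) give
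\[\tr(\omega_PG)\geq n\lambda R_n(P)-n\lambda^2V_n(P)-n\lambda R(P)-n\lambda^2V(P).\]
Thus (\ref{master}) holds for $\cP'$ with $e^\kappa$ on the right-hand side.

Now use Lemma \ref{cover} with $\kappa=K\ln4$, and let each $E_j$ increase along an orthonormal basis of $\cH_j$. The classes $\cP'$ increase, and their union is dense in $\cP$ in operator norm. The exponent in (\ref{master}) is continuous in $P$, so monotone convergence proves (\ref{master}).

Finally, let $\lambda>0$. Add the inequalities (\ref{master}) for $\lambda$ and $-\lambda$, use $f_P(x)\leq\|x\|^2$, and apply Jensen's inequality. This gives
\[\E\sup_{P\in\cP}|R(P)-R_n(P)|\leq2\lambda\E\|x\|^4+\frac{(2K+1)\ln2}{\lambda n}.\]
Minimizing over $\lambda$ and using $8(2K+1)\ln2\leq25K$ completes the proof. \done

\subsection{Proof of Theorem \ref{two}}
\emph{Proof.} Put $b=\Delta/n$ and fix $\lambda>0$. Recall that $V\leq R$ and $V_n\leq R_n$. By Markov's inequality and (\ref{master}) for $\pm\lambda$, with probability at least $1-\delta$,
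\begin{equation}\label{relative}
|R(P)-R_n(P)|\leq\lambda\big(R(P)+R_n(P)\big)+b/\lambda\qquad\text{for all }P\in\cP .
\end{equation}
Part (i) follows from $R+R_n\leq2$ with $\lambda=\sqrt{b/2}$.

For (ii), let $\lambda<1$. Inequality (\ref{relative}) gives
\[(1-\lambda)R(\hat P)\leq(1+\lambda)R_n(\hat P)+b/\lambda,\qquad(1-\lambda)\inf_PR_n(P)\leq(1+\lambda)R^*+b/\lambda .\]
Hence $R(\hat P)-R^*\leq(4\lambda R^*+2b/\lambda)/(1-\lambda)^2$. Take $\lambda=\min\{1/4,\sqrt{b/(2R^*)}\}$, with $\lambda=1/4$ if $R^*=0$. The bound is then at most $\frac{16}9(4\sqrt{2bR^*}+8b)\leq11\sqrt{bR^*}+15b$.

For (iii), let $\kappa=K\ln4$ and $u=\E R(\hat P)-r$. Jensen's inequality and (\ref{master}) for $-\lambda$ give $u\leq\lambda(u+2r)+\kappa/(\lambda n)$ for every $\lambda>0$. If $u>0$, minimizing over $\lambda$ yields $u^2\leq4\kappa(u+2r)/n$. In all cases, therefore,
\begin{equation}\label{expected}
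\E R(\hat P)\leq r+\sqrt{8\kappa r/n}+4\kappa/n .
\end{equation}
This proves the bound, since $8\ln4<16$ and $4\ln4<6$. For ERM, $r\leq\inf_P\E R_n(P)=R^*$. \done

\medskip
The same argument proves (\ref{expected}) for any $\kappa$ such that $\cP$ has a matrix cover with entropy $\kappa$.

\subsection{Proofs of Theorems \ref{three} and \ref{four}}
Let $(D,\beta)=(K,1)$ in the setting of Theorem \ref{three}, and $(D,\beta)=(K',\min\{1,qc/m\})$ in that of Theorem \ref{four}. We first prove a lemma. As in the lower bound of \citet{bartlett} for vector quantization, we force the learner to make many separate decisions between nearly equally good alternatives.

\begin{lema}\label{lower}
Let $0<p\leq\beta/3$ and $0<\gamma\leq1$ satisfy $60np\gamma^2\leq D$. For every learner there is a distribution on the unit ball with $R^*\leq p(1-\gamma)$ and $\E R(\hat P)-R^*\geq p\gamma/32$.
\end{lema}

\noindent\emph{Proof.} Assume first that some $k_j\geq2$.

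\medskip\noindent\emph{The distributions.}
In the setting of Theorem \ref{three}, put $g=2$ and $b_j=k_j-1$. In that of Theorem \ref{four}, put $g=\lfloor(m-1)/c\rfloor\geq2$ and $b_j=c$. Let $d=\sum_jb_j$ and $w=p/d$. In both settings,
\begin{equation}\label{parameters}
b_jg<k_j+b_j\leq m_j,\qquad(k_j+b_j)w\leq1,\qquad d\ln g\geq D/5 .
\end{equation}
In the first setting we used $k_j+b_j\leq3d$ and $K\leq3d$. In the second we used $p\leq qc/m$ and $em/c\leq e(g+1)\leq g^4$.

Choose $k_j+b_j$ orthonormal vectors in $\cH_j$. Arrange $b_jg$ of them in $b_j$ groups of size $g$, and call the others \emph{heavy}. There are $d$ groups in total. A parameter $\theta=(\theta_1,\ldots,\theta_d)$ \emph{marks} one vector in every group. In mode $j$, give each marked vector probability $w(1-\gamma)$, give each other vector in a group probability $w$, and divide the rest equally among the heavy vectors. By (\ref{parameters}), each heavy vector has probability at least $w$. Let $\mu_\theta$ be the law of $v_1\otimes\cdots\otimes v_q$, where the $v_j$ are drawn independently in this way.

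\medskip\noindent\emph{The excess error.}
Fix $P\in\cP$. For a chosen vector $v$ of mode $j$, write $\pi(v)=\|v-P_jv\|^2\in[0,1]$, and let $\ell_j=\E\pi(v_j)$. Then $R(P)=1-\prod_j(1-\ell_j)$. Let $\hat\theta_i$ maximize $\pi$ over group $i$, with ties broken in a fixed order. Let $N_j$ count the groups of mode $j$ with $\hat\theta_i\neq\theta_i$, and put $N=\sum_jN_j$.

In mode $j$, let $U$ be the sum of $\pi(v)$ over all unmarked vectors, including the heavy ones, and let $U'$ be the sum of $1-\pi(v)$ over the marked vectors. Since $\tr P_j=k_j$, the values $\pi(v)$ sum to at least $b_j$, which means $U\geq U'$. Each group with $\hat\theta_i\neq\theta_i$ contributes at least one to $U+U'$. With $\ell_j^*=b_jw(1-\gamma)$, we obtain
\begin{equation}\label{onemode}
\ell_j-\ell_j^*\geq wU-w(1-\gamma)U'\geq w\gamma U\geq w\gamma N_j/2 .
\end{equation}
The projection onto the span of the unmarked vectors has rank $k_j$ and attains $\ell_j^*$. Hence $R^*=1-\prod_j(1-\ell_j^*)\leq p(1-\gamma)\leq1/3$. Since $w\gamma N\leq1$,
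\begin{equation}\label{excess}
R(P)-R^*=(1-R^*)\Big(1-\prod_j\frac{1-\ell_j}{1-\ell_j^*}\Big)\geq\frac12\big(1-e^{-w\gamma N/2}\big)\geq\frac{w\gamma N}8 .
\end{equation}

\medskip\noindent\emph{The testing bound.}
Draw $\theta$ uniformly, let $P$ be the learner's output, and condition on all coordinates of $\theta$ except $\theta_i$. Let $\mu'$ be defined like $\mu_\theta$, but with no marked vector in group $i$. Passing from $\mu'$ to $\mu_\theta$ moves probability $w\gamma$, within one mode, from a vector of probability $w$ to the heavy vectors. Their total probability under $\mu'$ is at least $w$. Thus
\[\KL(\mu_\theta^n\|\mu'^n)\leq n\chi^2(\mu_\theta\|\mu')\leq2nw\gamma^2\leq\frac{D}{30d}\leq\frac{\ln g}6 .\]
Let $\alpha$ be the probability that $\hat\theta_i=\theta_i$. If the sample were drawn from $\mu'$, this probability would be $1/g$. The data processing inequality therefore gives $\mathrm{kl}(\alpha,1/g)\leq\frac16\ln g$, where $\mathrm{kl}$ is the binary relative entropy. However, $\mathrm{kl}(3/4,1/2)>0.13>\frac16\ln2$, and for $g\geq3$ we have $\mathrm{kl}(3/4,1/g)\geq\frac34\ln g-0.57>\frac16\ln g$. Hence $\alpha<3/4$, and $\E N\geq d/4$. By (\ref{excess}), the expected excess error averaged over $\theta$ is at least $p\gamma/32$, so this bound holds for some $\theta$.

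\medskip\noindent\emph{All ranks equal to one.}
Here $D=1$. Use one group of $g=2$ orthonormal vectors in the first mode, so that $d=1$ and $w=p$. Give the remaining probability to the zero vector, and use a fixed unit vector in every other mode. Then $R(P)\geq\ell_1$ and $R^*=\ell_1^*=p(1-\gamma)$. The two values of $\pi$ in the group sum to at least one, so (\ref{onemode}) holds and gives $R(P)-R^*\geq w\gamma N/2$. The testing bound is unchanged. \done

\medskip\noindent\emph{Proof of the lower bounds.} Put $L'=\min\{L,\beta\}$. If $L'\geq D/n$, apply Lemma \ref{lower} with $p=L'/3$ and $\gamma=\sqrt{D/(20nL')}$. Then $R^*\leq L$, and
\[\mathcal{E}_n(L)\geq\frac{\sqrt{L'D/n}}{96\sqrt{20}}\geq\frac1{4000}\Big(\sqrt{\frac{L'D}n}+\frac Dn\Big).\]
If $L'<D/n$, take $\gamma=1$ and $p=\min\{\beta,D/n\}/60$. Then $R^*=0$, and
\[\mathcal{E}_n(L)\geq\frac{\min\{\beta,D/n\}}{1920}\geq\frac1{4000}\min\Big\{\beta,\sqrt{\frac{L'D}n}+\frac Dn\Big\}.\]

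\noindent\emph{Proof of the upper bounds.} For $\xi>0$, let $\hat P$ be the first element of a fixed countable dense subset of $\cP$ that minimizes $R_n$ up to $\xi$. Then $r\leq R^*+\xi$. Theorem \ref{two}(iii) with $\xi\to0$, together with $\mathcal{E}_n(L)\leq1$, proves Theorem \ref{three}.

In the setting of Theorem \ref{four}, Lemma \ref{cover} gives (\ref{expected}) with $\kappa=K'$. Also, independent uniformly random $P_j$ satisfy $\E P=(k/m)^qI$, so their expected error is at most $1-(k/m)^q\leq\beta$. This shows both that $R^*\leq\beta$ for every distribution on the unit ball and that $\mathcal{E}_n(L)\leq\beta$. Theorem \ref{four} follows. \done

\subsection{Proof of Theorem \ref{five}}
\emph{Proof.} Take the first cover of Lemma \ref{cover} with $E_j=\cH_j$, and let $\kappa=K\ln4$. Here $\omega_0$ is a multiple of the identity. It is exactly the matrix that Steps 1--3 assign to $P_1=\cdots=P_q=0$, so (\ref{mean}) and (\ref{second}) also hold for $P=0$. Let $\mathcal{C}$ be the convex hull of $\{\omega_P:P\in\cP\cup\{0\}\}$. It is compact, because $\omega_P$ depends continuously on $(P_1,\ldots,P_q)$.

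We use a projected matrix exponentiated gradient update \citep{tsuda,warmuth}. Fix $\lambda\in(0,1)$ and set $\rho_1=\omega_0$. In round $t$, write $\rho_t\in\mathcal{C}$ as a finite convex combination of matrices $\omega_P$, and draw $P$ with these weights. If $0$ is drawn, play any member of $\cP$ instead. The expected loss is at most $\hat f_t=\tr(\rho_tY(x_t))$. Then put
\[Z_t=\psi(-\lambda Y(x_t)),\qquad\sigma_t=\frac{\exp(\ln\rho_t+Z_t)}{\tr\exp(\ln\rho_t+Z_t)},\qquad\rho_{t+1}=\arg\min_{\rho\in\mathcal{C}}\KL(\rho\|\sigma_t).\]
The minimizer is positive definite, since at a singular $\rho$ the derivative of the objective towards $\omega_0$ is $-\infty$. The optimality condition is $\tr((\omega-\rho_{t+1})(\ln\rho_{t+1}-\ln\sigma_t))\geq0$ for $\omega\in\mathcal{C}$. It implies $\KL(\omega\|\rho_{t+1})\leq\KL(\omega\|\sigma_t)$.

By (\ref{mean}), (\ref{second}) and linearity, $\tr(\rho_tY(x_t)^2)\leq2\hat f_t$. The Golden--Thompson inequality and (\ref{psi}) now give, for every $P\in\cP$,
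\begin{align*}
\KL(\omega_P\|\rho_{t+1})-\KL(\omega_P\|\rho_t)&\leq-\tr(\omega_PZ_t)+\ln\tr(\rho_te^{Z_t})\\
&\leq(\lambda+\lambda^2)f_P(x_t)-(\lambda-\lambda^2)\hat f_t .
\end{align*}
Summing over $t$ yields $(1-\lambda)\sum_t\hat f_t\leq(1+\lambda)\sum_tf_P(x_t)+\kappa/\lambda$. Take $P$ optimal and $\lambda=1/(1+\sqrt{1+2B/\kappa})$. The regret is then at most
\[\frac{2\lambda B+\kappa/\lambda}{1-\lambda}=2\sqrt{\kappa(2B+\kappa)}+2\kappa\leq4\sqrt{BK}+6K .\]

For the lower bound, run a given strategy on an independent sample and output its choice in a uniformly random round. The expected regret is at least $n$ times the expected excess error of this learner. The distributions used for Theorem \ref{three} with $L=1$ therefore give expected regret at least $\min\{n,\sqrt{nK}\}/4000$. Some sequence has at least this regret. \done

\section{Conclusion}\label{conclusion}
The dimension-free sample complexity of multilinear PCA is proportional to the sum of the ranks, with ranks equal to one counted once. We proved matching upper and lower bounds, with universal constants, for the generalization error, for the excess error at every level of the optimal error, and for the online regret over $n$ rounds. The upper bounds rest on two properties of the exterior algebra. A subspace of codimension $k$ generates a fraction $2^{-k}$ of its dimension, whatever the ambient dimension. The second moments of our representation are given by a contraction, so they do not grow under tensor products.

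Our results are statistical and do not make ERM efficient. For unequal modes in which some $k_j$ exceeds $m_j/2$, we have proved upper bounds only. We also leave open the sharp rate for Kronecker-structured dictionaries with sparse codes, where the loss is no longer a quadratic form in the data.

\end{document}
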